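# Density Path Optimization with Obstacles and Gaussian Repulsion Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers for action-minimizing density paths rely on the premise that a good path in dimension $d$ has a description of size polynomial in $d$. We show that this premise fails in the worst case, even for convex problems, unless PSPACE = AM.

We consider transport between two unit-covariance Gaussians through a Lipschitz obstacle given by a ReLU network, with a repulsive Gaussian interaction of weight at most $2^d$. For every fixed $c$, approximating the least action within a factor $d^c$ is PSPACE-hard. Unless PSPACE = AM, no polynomial-size parametrization always achieves this factor, however long it is trained. Both statements persist with entropy, Fisher information or an acceleration cost.

Without these three additions we prove converses: the least action can be approximated in polynomial space, and polynomial-size near-optimal parametrizations exist if PSPACE ⊆ P/poly. Finally, when the endpoint coupling is prescribed, an obstacle and a unit entropy term already make the cost PSPACE-hard to approximate within additive error one.

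## 1 Introduction

Many problems in population dynamics, swarm control and generative modeling ask for the cheapest way to move one probability density to another while the particles interact with their environment and with each other. They take the form

$$
\inf_{\rho,v}\int_0^1\Big(\int_{\mathbb R^d}\tfrac12|v|^2\rho\,dx+F(\rho_t)\Big)dt
\quad\text{subject to}\quad \partial_t\rho+\nabla\cdot(\rho v)=0, \tag{1}
$$

with $\rho_0$ and $\rho_1$ given. If $F$ is convex, then (1) is a convex program in $(\rho,\rho v)$, but a grid for it has exponentially many points.

Neural methods such as APAC-Net [13], GSBM [14] and Neural Lagrangian OT [18] replace the grid by a network. Parametric Density Path Optimization (PDPO), due to Gutierrez Hernandez, Chen and Zhou [11], pushes a reference density through a network whose parameters follow a spline. It treats obstacles, interactions, entropy, Fisher information and acceleration in one framework. Its authors find that few control points suffice. They also observe that the path can need a larger network than the boundary densities do. We ask how much larger.

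For some nonlinear PDEs, networks of polynomial size are known to suffice [12]. On the negative side, Wasserstein barycenters and several multimarginal problems are NP-hard [2, 3], and transport from a product distribution is #P-hard [21]. Such results concern computing the optimum and do not by themselves exclude short descriptions of good solutions. Motion planning is PSPACE-hard [19], but there a single trajectory may be exponentially long. In our instances every route is short and easy to check. The difficulty lies in distributing the population among the routes.

The closest earlier idea is Liu's recent proof that QIP(2) = PSPACE [15]. It converts the sum-check protocol [17, 20] into the question of whether a sampler can have uniform output. Our reduction begins with a variant of that result.

**Step 1.** We encode a quantified Boolean formula as a set of words with $k$ blocks. Either the words can be chosen so that every block is uniform, or every word has a block in a fixed, exponentially sparse set.

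**Step 2.** We turn each word into a corridor through the obstacle. At the $i$-th of $k$ stations, corridors with the same $i$-th block run side by side. Particles in them repel each other but cannot change corridors.

**Step 3.** We show that any short description of a good density path would give a short Arthur–Merlin proof of the formula.

**Contributions.**

1. For Gaussian boundary data, ReLU obstacles and Gaussian repulsion of weight at most $2^d$, we prove PSPACE-hardness within every polynomial factor. For the first-order problem without entropy or Fisher information we give a matching algorithm (Theorems 1 and 2).
2. For that problem, the existence of polynomial-size near-optimal parametrizations follows from PSPACE ⊆ P/poly and implies PSPACE = AM (Theorem 3).
3. The cost of a fixed coupling, which is the inner problem of [11], is PSPACE-hard to approximate with a local entropy term and no exponentially large weight (Theorem 4).

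## 2 Background

### 2.1 Action-minimizing problems

We use potentials of the form

$$
F(\rho)=\int V\,d\rho+\kappa_1\mathcal E(\rho)+\kappa_2\,\mathcal C(\rho)+\frac{\sigma^4}{8}\int|\nabla\log\rho|^2\rho\,dx,
$$

where

$$
\mathcal E(\rho)=\int\rho\log\rho\,dx,\qquad \mathcal C(\rho)=\iint e^{-|x-y|^2}d\rho(x)\,d\rho(y).
$$

All weights are nonnegative. The Gaussian kernel is positive definite, so $F$ is convex.

For a random path $X$ with time marginals $\rho_t$, define the kinetic and momentum actions

$$
\mathcal A(X)=\mathbb E\int_0^1\tfrac12|\dot X_t|^2dt+\int_0^1F(\rho_t)\,dt,\qquad
\mathcal A_{\rm mom}(X)=\mathbb E\int_0^1|\ddot X_t|^2dt+\int_0^1F(\rho_t)\,dt.
$$

An action is $+\infty$ if its first term is infinite. We write $\mathcal A^*$ for the infimum of the action under discussion over paths with the prescribed boundary laws. For the kinetic action this is the value of (1), by the superposition principle [4, Theorem 8.2.1] and Jensen's inequality.

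The cost $c(\pi)$ of a coupling $\pi$ is the infimum of $\mathcal A(X)$ subject to $(X_0,X_1)\sim\pi$. In [11] this infimum is taken over flows of diffeomorphisms, $X_t=\gamma_t(X_0)$. Our result on $c(\pi)$ holds with either convention.

### 2.2 Instances and complexity classes

Let $\lambda=\mathcal N(0,I_d)$. The constants $\kappa_1$ and $\sigma$ are fixed.

**Definition 1.** An *instance of size $N\ge2$*, with $N$ given in unary, consists of a dimension $d\le N$, an integer $0\le\kappa_2\le2^d$, and ReLU networks $V,G_0,G_1$ with rational weights, each described by at most $N$ bits. The boundary laws are $\rho_i=(G_i)_\#\lambda$. It is promised that the three networks are $N$-Lipschitz and that

$$0\le V\le N,\qquad |G_i(0)|\le N,\qquad \kappa_2\,\mathcal C(\rho_i)\le N.$$

The range of $\kappa_2$ is that of an ordinary mollifier. For $1\le\kappa_2\le2^d$, changing the unit of length by a bounded factor turns $\kappa_2e^{-|x|^2}$ into a probability density. Moreover, for independent $Z,Z'\sim\lambda$,

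$$
\mathbb E\,e^{-|m+rZ-rZ'|^2}=(1+4r^2)^{-d/2}\,e^{-|m|^2/(1+4r^2)}. \tag{2}
$$

In particular $\kappa_2\,\mathcal C(\lambda)\le 2^d5^{-d/2}<1$.

Deciding the truth of a quantified Boolean formula is PSPACE-complete. P/poly is the class of languages with polynomial-size circuits, and AM is the class with two-message public-coin proofs. The equality PSPACE = AM would collapse the polynomial hierarchy. See [5] for these facts.

### 2.3 Parametric representations

The next definition does not refer to any architecture.

**Definition 2.** Assign a random path $X$ to each instance in some class. The assignment is a *polynomial-size parametrization* if there is a polynomial $p$ with the following property. For each instance of size $N$ and each $J\ge1$, some Boolean circuit of size at most $p(N,J)$ maps uniform random bits to points $x_0,\dots,x_J$, and these can be coupled with $X$ so that

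$$\mathbb P\big(\max_j|x_j-X_{j/J}|>1/J\big)\le1/J.$$

The *boundary error* of $X$ is the larger of the $W_2$ distances from the laws of $X_0$ and $X_1$ to the prescribed laws.

The circuits need only exist. The definition covers $X_t=T_{\theta(t)}(z)$ with $z\sim\lambda$, where $\theta$ is a spline described by polynomially many bits. Here $T_\theta$ may be a ReLU network, or polynomially many explicit solver steps for a ReLU Neural ODE.

## 3 The Complexity of Action Minimization

### 3.1 Approximating the least action

Let $e_0$ be the first coordinate vector. Our first theorem is proved in Appendices A and B.

**Theorem 1.** *Fix an integer $c\ge1$ and constants $\kappa_1,\sigma\ge0$. For either action, it is PSPACE-hard to distinguish instances with $\mathcal A^*\le d^8$ from instances with $\mathcal A^*>d^{8+c}$. This holds even when*

$$\rho_0=\mathcal N(-de_0,I),\qquad \rho_1=\mathcal N(de_0,I).$$

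*For the kinetic action it also holds when only flows of diffeomorphisms are admitted.*

The upper bound, proved in Appendix C, allows all boundary laws of Definition 1.

**Theorem 2.** *For the kinetic action with $\kappa_1=\sigma=0$, the value $\mathcal A^*$ of an instance of size $N$ can be computed within additive error $1/N$ in space $N^{O(1)}$. In this case the problem of Theorem 1 is therefore PSPACE-complete.*

### 3.2 The size of a near-optimal parametrization

Theorem 1 leaves open the possibility that good small networks exist and are merely hard to find. The next result, proved in Appendix D, addresses this.

**Theorem 3.**

*(a) Fix $c,\kappa_1,\sigma$ and either action. Suppose that the instances with the boundary laws of Theorem 1 have a polynomial-size parametrization with boundary error at most $1$ and action at most $d^c\max(1,\mathcal A^*)$. Then PSPACE = AM.*

*(b) Consider the kinetic action with $\kappa_1=\sigma=0$. If PSPACE ⊆ P/poly, then the class of all instances has a polynomial-size parametrization with boundary error at most $1/N$ and action at most $\mathcal A^*+1/N$.*

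The paths in (b) are splines of degree one with polynomially many knots, and they exist unconditionally. The assumption is used only to compress the joint law of their values at the knots. The obstruction thus concerns the size of the network, not the number of control points.

### 3.3 The cost of a fixed coupling

The corridors of Theorem 1 exploit the nonlocality of the interaction. Once the coupling is prescribed, a local term suffices, because each particle must remember its destination. The proof is in Appendix E.

**Theorem 4.** *Let $\kappa_1=1$ and $\kappa_2=\sigma=0$. Approximating $c(\pi)$ within additive error $1$ is PSPACE-hard, even under the following restrictions:*

- *$\rho_0$ is uniform on a product of $d$ sets, each a union of at most two rational intervals;*
- *$\pi$ is induced by a translation of length $d^{O(1)}$;*
- *$V\ge0$ is a ReLU network whose size, supremum and Lipschitz constant are $d^{O(1)}$.*

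## 4 Limitations

These are worst-case results for obstacles that encode circuits. They are consistent with good performance on the structured benchmarks of [11].

Theorems 1 and 3(a) use a weight $\kappa_2$ that is superpolynomial in $d$, although the interaction energy of the boundary densities is below one. We prove membership in PSPACE only in the setting of Theorem 2. We do not determine the complexity of (1) when the coupling is free and $\kappa_2=0$. That case includes ordinary optimal transport.

## 5 Conclusions

Convexity, Gaussian boundary data and a short description of the obstacle do not remove the curse of dimensionality from action minimization, unless standard complexity classes collapse. A general polynomial-size guarantee for parametric density paths must therefore restrict the obstacle or the interaction further. Identifying useful restrictions, and settling the local problem with free coupling, remain open.

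## A A matching problem with a large gap

The following proposition is an amplified, exact-cover variant of Liu's hardness theorem [15]. We give a full proof because we need a perfect matching in the positive case.

**Proposition 5.** *From a quantified Boolean formula $\Psi$ one can compute in polynomial time an even integer $k$, an integer $n\in[k,k^5]$, and a circuit of size $k^{O(1)}$ recognizing a set $T$ of words $w=(w^1,\dots,w^k)\in(\{\pm1\}^n)^k$, with the following properties.*

*(Y) If $\Psi$ is true, then $T$ contains a perfect matching, that is, a subset on which each map $w\mapsto w^i$ is a bijection onto $\{\pm1\}^n$.*

*(N) If $\Psi$ is false, then there is $B\subset\{\pm1\}^n$ with $|B|\le e^{-k^2}2^n$ such that every $w\in T$ has a block in $B$.*

Adding dummy variables makes $k$ larger than any given constant. We assume throughout that $k$ is sufficiently large.

*Proof.* **Arithmetization.** Take $\Psi$ in prenex conjunctive normal form. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of $x$ by fresh innermost existential variables $x_1,\dots,x_t$, and add clauses expressing $x\Rightarrow x_1\Rightarrow\dots\Rightarrow x_t\Rightarrow x$.

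Let $m$ be the number of variables and $R$ the least power of two with $R\ge m(m+1)$. Let $\mathbb F$ be the field with $q=8R$ elements, and define

$$f_0=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big),$$

where the literal $\neg x$ is read as $1-x$.

Following Shen [16], eliminate the quantifiers from the inside out, linearizing all $m$ variables before each elimination. Append further linearizations to reach exactly $R$ steps. This gives polynomials

$$f_j(u)=\phi_j\big(u_{i_j},\,f_{j-1}(u|_{u_{i_j}=0}),\,f_{j-1}(u|_{u_{i_j}=1})\big),\qquad u\in\mathbb F^m.$$

Here $\phi_j(s,a,b)$ is $(1-s)a+sb$ for a linearization, $ab$ for $\forall$, and $a+b-ab$ for $\exists$. Each $f_j$ has degree at most three in each variable. The polynomial $f_R$ is the constant $1$ if $\Psi$ is true and the constant $0$ otherwise.

**Claims and checks.** Let $\Omega=\{0,\dots,R-1\}\times\mathbb F^m\times\mathbb F$. Call $(j,u,\beta)\in\Omega$ a *claim of level $j$*. It is *correct* if $\beta=f_j(u)$.

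A *check* is a triple $(j,\ell,a)$. Here $1\le j\le R$, $\ell$ is a line in direction $i_j$ parametrized by that coordinate, and $a$ is a univariate polynomial of degree at most three. For $j=R$ we require $\phi_R(s,a(0),a(1))=1$ for all $s$.

Put $o(s)=\phi_j(s,a(0),a(1))$ if $j<R$, and $o(s)=f_0(\ell(s))$ if $j=R$. The check *covers* the set

$$
\{(j-1,\ell(s),\beta):s\in\mathbb F,\ \beta\ne a(s)\}\ \cup\ \{(j\bmod R,\ell(s),o(s)):s\in\mathbb F\},
$$

which has $k:=q^2$ elements. A check is *honest* if $a=f_{j-1}\circ\ell$.

Let $T_0\subset\Omega^k$ consist of all orderings of covered sets. A claim is covered by at most $2q^4$ checks, and these can be enumerated. Hence $T_0$ is recognizable in polynomial time.

**True formulas.** Every pair $(j,\ell)$ has an honest check. It covers exactly the incorrect claims of level $j-1$ and the correct claims of level $j\bmod R$ on $\ell$. These sets partition $\Omega$. Order each of them and take its $k$ cyclic shifts. The result is a perfect matching in $T_0$.

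**False formulas.** An honest check covers $q$ correct claims. A dishonest check covers at least $q-3$, because $a$ agrees with $f_{j-1}\circ\ell$ in at most three points. Every check with $j=R$ is now dishonest, and it also covers $q$ correct claims of level $0$. It therefore covers at least $2q-3$ correct claims.

Define
$$\chi=\mathbf 1_{\rm correct}-q^{-1}\mathbf 1_{\text{level }R-1}.$$
A check covers $q$ claims of level $R-1$ if $j=R-1$, covers $q(q-1)$ if $j=R$, and covers none otherwise. So the sum of $\chi$ over any covered set is at least $q-4$. The mean of $\chi$ on $\Omega$ is $\bar\chi=1/q-8/q^2$. Therefore

$$\frac1k\sum_{i=1}^k\chi(\omega^i)\ge\bar\chi+\frac4k\qquad\text{for all }\omega\in T_0. \tag{3}$$

**Amplification.** Let $M=k^4$, and let $T\subset(\Omega^M)^k$ be the $M$-fold product of $T_0$. Since $|\Omega|$ is a power of two and at most $2^k$, we can identify $\Omega^M$ with $\{\pm1\}^n$, where $k\le n\le k^5$. A product of perfect matchings is a perfect matching, which proves (Y).

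Let $B$ consist of the elements of $\Omega^M$ on which the average of $\chi$ is at least $\bar\chi+4/k$. By (3), every word of $T$ has a block in $B$. Since $|\chi|\le1$, Hoeffding's inequality bounds the density of $B$ by $e^{-8M/k^2}\le e^{-k^2}$. This proves (N). ∎

## B Hardness of the least action

### B.1 Two facts about obstacles

For $0<r<r'$, let $\operatorname{ramp}_{r,r'}(g)=\min\{1,(g-r)_+/(r'-r)\}$.

**Lemma 6.** *Let $r,r'$ be rational. Let $S\subset\{\pm1\}^h$ be recognized by a circuit, and let $\alpha_1,\dots,\alpha_h:\mathbb R\to[2r',\infty)$ be ReLU networks. Then*

$$U(s,y)=\min_{w\in S}\ \operatorname{ramp}_{r,r'}\big(\max_j|y_j-\alpha_j(s)w_j|\big),$$

*with $U=1$ if $S$ is empty, is computed by a ReLU network constructible in polynomial time.*

*Proof.* Put $g=\max_j\big||y_j|-\alpha_j(s)\big|$. If $g\ge r'$, then $U=1$. If $g<r'$, clipping $y/r'$ to $[-1,1]^h$ gives $\operatorname{sign}y$, and only $w=\operatorname{sign}y$ can contribute a value below one.

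Simulate the circuit for the complement of $S$ by ReLU gates on this clipped vector. Clip the output to $[0,1]$ and call it $b$. In both cases $U=\max\{\operatorname{ramp}_{r,r'}(g),b\}$. ∎

Write $\operatorname{cost}(\gamma)=\int_0^1\big(\tfrac12|\dot\gamma|^2+V(\gamma)\big)dt$.

**Lemma 7.** *Let $E,\Lambda\ge1$, let $U\ge0$ be $\Lambda$-Lipschitz, and suppose $V\ge LU$ with $L>16\Lambda^2E^2$. If $\operatorname{cost}(\gamma)\le E$, then $U<1$ along $\gamma$.*

*Proof.* We have $|\gamma_t-\gamma_{t'}|\le\sqrt{2E|t-t'|}$. If $U(\gamma_t)\ge1$ at some time, then $U\ge\frac12$ on a time interval of length $1/(8E\Lambda^2)$. This gives $\int V\ge L/(16E\Lambda^2)>E$, a contradiction. ∎

### B.2 The instance

Apply Proposition 5 and set

$$d=kn+1,\qquad\kappa_2=2^n,\qquad D=d^{c+9},\qquad E=dD.$$

Write points as $(s,y)$ with $y=(y^1,\dots,y^k)\in(\mathbb R^n)^k$. In this appendix, constants $C$ may depend on $c,\kappa_1,\sigma$.

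*Station $i$* is the interval $[2i-2,2i-1]$, for $1\le i\le k$. Let $\alpha_i(s)$ equal $n$ on station $i$ and $1/d$ on the other stations. Extend it affinely between consecutive stations, and by constants beyond the first and last. Then $\max_i\alpha_i(s)\ge n/2$ for every $s$.

The corridor of a word $w$ has center line

$$z_w(s)=\big(\alpha_1(s)w^1,\dots,\alpha_k(s)w^k\big).$$

Define

$$
U(s,y)=\min\Big\{\min_{w\in T}\operatorname{ramp}_{\frac1{4d},\frac1{2d}}\big(\|y-z_w(s)\|_\infty\big),\ (s+1)_+,\ (2k+1-s)_+\Big\}
$$

and $V=300\,d^4E^2\,U$. The function $U$ takes values in $[0,1]$ and is $4d^2$-Lipschitz. Take the boundary laws of Theorem 1. By Lemma 6 and (2), we obtain in polynomial time an instance of size $d^{O(1)}$.

### B.3 True formulas have small action

Choose $w$ uniformly from the perfect matching, and let $Z\sim\lambda$ be independent of $w$. We use $X_t=m_t(w)+r_tZ$. At equally spaced times, $(m,r)$ takes the following values in order:

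| $m$ | $r$ |
|---|---|
| $(-d,0)$ | $1$ |
| $(-d,z_w(0))$ | $1$, then $d^{-3}$ |
| $(j,z_w(j))$ for $j=0,\dots,2k-1$ | $d^{-3}$ |
| $(d,z_w(2k-1))$ | $d^{-3}$, then $1$ |
| $(d,0)$ | $1$ |

Between these times, interpolate with the cubic weight $3\tau^2-2\tau^3$, where $\tau\in[0,1]$ is the rescaled time. The path is $C^1$ and piecewise cubic, and it has the required boundary laws.

*Kinetic and acceleration energies.* There are at most $d$ segments, each with mean squared displacement $O(d^3)$. Both energies are therefore $O(d^7)$.

*Obstacle.* Suppose $\|Z\|_\infty\le d/4$. On the first two and last two segments $|s|\ge3d/4$, so $V=0$. On the other segments

$$\|y-z_w(s)\|_\infty\le d^{-3}(1+n)\,d/4\le1/(4d),$$

so again $V=0$. The opposite event has probability at most $2de^{-d^2/32}$. Hence $\mathbb EV(X_t)\le1$.

*Interaction.* When $r_t=1$, equation (2) gives $\kappa_2\mathcal C(\rho_t)\le1$. At every other time some block $i$, depending only on $t$, has scale at least $n/2$. Two independent words agree in that block with probability $2^{-n}$. If they disagree, their centers are at least $n$ apart. By (2),

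$$\kappa_2\mathcal C(\rho_t)\le2^n\big(2^{-n}+e^{-n^2/5}\big)\le2.$$

*Entropy and Fisher information.* Convexity gives $\mathcal E(\rho_t)\le3d\log d$ and $\int|\nabla\log\rho_t|^2\rho_t\le d/r_t^2\le d^7$.

Both actions are thus at most $Cd^7\le d^8$.

Finally, the field $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ equals

$$\frac{\dot r_t}{r_t}x+\sum_wp_w(t,x)\Big(\dot m_t(w)-\frac{\dot r_t}{r_t}m_t(w)\Big).$$

The posterior weights $p_w$ are a softmax of affine functions of $x$. So $v$ is continuous in $t$, and smooth and uniformly Lipschitz in $x$. Its flow consists of diffeomorphisms and has marginals $\rho_t$ [4, Proposition 8.1.8]. By Jensen's inequality its kinetic energy is at most that of $X$.

### B.4 Small action forces spread-out routes

Let $\mathcal A_0$ denote the kinetic action with $\kappa_1=\sigma=0$. Every path with boundary error at most one satisfies

$$\mathcal A_0(X)\le2\mathcal A(X)+Cd^2,\qquad\mathcal A_0(X)\le2\mathcal A_{\rm mom}(X)+Cd^2. \tag{4}$$

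To see this, let $K$ be the expected kinetic energy. Comparison with a Gaussian gives

$$\kappa_1\mathcal E(\rho_t)\ge-\tfrac18\mathbb E|X_t|^2-Cd\ge-\tfrac14\mathbb E|X_0|^2-\tfrac12K-Cd.$$

This proves the first inequality. The second then follows from $K\le\mathbb E|X_1-X_0|^2+\mathbb E\int|\ddot X|^2$.

For $u\in\{\pm1\}^n$, define the box

$$
Q(i,u)=\Big\{s\in[2i-2,2i-1],\ \|y^i-nu\|_\infty\le\tfrac1{2d},\ \|y^j\|_\infty\le\tfrac3{2d}\text{ for }j\ne i\Big\}.
$$

These boxes are disjoint and have squared diameter at most $2$. Call $w$ a *route* of a path if $w\in T$ and the path spends time at least $1/(2E)$ in each of the boxes $Q(i,w^i)$.

**Lemma 8.** *Let $\gamma=(s,y)$ have cost at most $E$, with $s_0<0$. Suppose that $s_t\ge2k-1$ and that $s\le2k$ on $[0,t]$. Then every coordinate of $y_t$ has modulus greater than $1/(2d)$, and $\operatorname{sign}y_t$ is a route of $\gamma$.*

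*Proof.* Let $t_0$ be the last time before $t$ at which $s=0$. By Lemma 7, at each time in $[t_0,t]$ we have $\|y-z_w(s)\|_\infty<1/(2d)$ for some $w\in T$. No coordinate of $y$ vanishes there, so $w=\operatorname{sign}y$ is constant. During this interval the path crosses every station. Each crossing takes time at least $1/(2E)$, by Cauchy–Schwarz. ∎

**Lemma 9.** *Suppose $\mathcal A_0(X)\le D$, and let $w$ be a random word that is a route of $X$ on an event $G$. Then, for every $i$,*

$$\sum_u\mathbb P(G,\ w^i=u)^2\le\Gamma2^{-n},\qquad\Gamma:=4e^2E^2D=k^{O(1)}.$$

*Proof.* We have $\int_0^1\rho_t(Q(i,u))\,dt\ge\mathbb P(G,w^i=u)/(2E)$. On the other hand,

$$D\ge2^n\int_0^1\mathcal C(\rho_t)\,dt\ge2^ne^{-2}\sum_u\Big(\int_0^1\rho_t(Q(i,u))\,dt\Big)^2.\qquad∎$$

*Proof of Theorem 1.* Section B.3 treats true formulas. Let $\Psi$ be false. Suppose that $X$ has boundary error at most one and $\mathcal A_0(X)\le D$. By the Markov and Chebyshev inequalities,

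$$G=\{\operatorname{cost}(X)\le E,\ s_0<0,\ s_1>2k\}\quad\text{satisfies}\quad\mathbb P(G^c)\le\frac1d+\frac{20}{d^2}. \tag{5}$$

On $G$, apply Lemma 8 at the first time $s=2k-1$ to obtain a route $w$. Property (N), Cauchy–Schwarz and Lemma 9 give

$$\mathbb P(G)\le\sum_{i=1}^k\mathbb P(G,\ w^i\in B)\le k\sqrt{\Gamma e^{-k^2}}.$$

This contradicts (5) for large $k$. Hence every admissible path has $\mathcal A_0>D$. By (4), $\mathcal A^*\ge(D-Cd^2)/2>d^{8+c}$ for either action. ∎

## C A polynomial-space algorithm

In this appendix $\kappa_1=\sigma=0$, $\varepsilon=1/N$, and $C$ denotes absolute constants.

### C.1 Perturbing and completing path measures

For a finite measure $\nu$, put $\|\nu\|^2=\kappa_2\mathcal C(\nu)$. This is a translation-invariant Hilbert seminorm, and it is monotone on nonnegative measures. Extend the action to finite measures $P$ on paths by

$$\mathcal A(P)=\int\operatorname{cost}\,dP+\int_0^1\|P_t\|^2dt.$$

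Then $\mathcal A$ is monotone, and $\sqrt{\mathcal A}$ is subadditive by Cauchy–Schwarz.

**Lemma 10.**

*(i) Let $P$ have mass at most one, and let $0<\delta\le1/(2N)$. Replace each path $\gamma$, possibly at random, by a path $\gamma'$ with $\sup_t|\gamma_t-\gamma'_t|\le\delta$ and $\|\dot\gamma'\|_{L^2}\le\|\dot\gamma\|_{L^2}+\delta$. The resulting measure satisfies*
$$\mathcal A(P')\le(1+C\sqrt\delta)\mathcal A(P)+CN\delta.$$

*(ii) Any measures $\nu_0\le\rho_0$ and $\nu_1\le\rho_1$ of equal mass $\vartheta$ are joined by a path measure of action at most $CN^3\sqrt\vartheta$. In particular, $\mathcal A^*\le CN^3$.*

*Proof.* (i) The kinetic and obstacle terms are immediate. For the interaction, let $|z-z'|\le2\delta$. Separating the cases $|z'|\le\delta^{-1/2}$ and $|z'|>\delta^{-1/2}$ gives

$$e^{-|z'|^2}\le e^{8\sqrt\delta}e^{-|z|^2}+e^{-1/\delta}.$$

Also $\kappa_2e^{-1/\delta}\le e^{-1/(2\delta)}\le2\delta$.

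(ii) Assume $\vartheta>0$ and put $a=\sqrt\vartheta/4$. Draw independent $Y_i\sim\nu_i/\vartheta$ and $Z\sim\lambda$. Interpolate linearly through $Y_0,\ Y_0+Z,\ Y_1+Z,\ Y_1$ at times $0,a,1-a,1$, and give this law mass $\vartheta$.

Cauchy–Schwarz gives
$$\int|x|^2d\nu_i\le\sqrt\vartheta\Big(\int|x|^4d\rho_i\Big)^{1/2}\le CN^3\sqrt\vartheta.$$
So the kinetic term is at most $\vartheta d/a+CN^3\sqrt\vartheta$. The obstacle term is at most $N\vartheta$.

On the two outer intervals $P_t$ is a Gaussian convolution of $\nu_i$, so $\|P_t\|^2\le\|\rho_i\|^2\le N$. On the middle interval, (2) gives $\|P_t\|^2\le\vartheta^2$. Adding these bounds proves the claim. ∎

### C.2 A nonnegative quadratic program

Choose $1/\delta,\ \Lambda,\ H,\ J,\ 1/h$, in this order, as sufficiently large fixed powers of $N$. Partition $[-H,H]^d$ into cubes $z$ of side $h$, with centers $\bar z$.

An *atom* is a tuple $a=(z_0,z_1,x_0,\dots,x_J)$ of two cubes and $J+1$ points such that

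$$x_j\in h\mathbb Z^d,\quad|x_j|\le4N^2H,\quad|x_0-G_0(\bar z_0)|\le\delta/8,\quad|x_J-G_1(\bar z_1)|\le\delta/8.$$

Its path $\gamma_a$ interpolates the points $x_j$ linearly at the times $j/J$. Atoms have polynomial bit length and are recognizable in polynomial time.

For a probability vector $\mu$ on atoms, let $\mu_i$ be the law of $z_i$ and let $\mathcal A(\mu)$ be the action of the induced path law. Define

$$\chi_i=\sum_z\frac{\mu_i(z)^2}{\lambda(z)}-1\ge0,\qquad\varphi(\mu)=\mathcal A(\mu)+\Lambda(2+\chi_0+\chi_1).$$

On the simplex, $\varphi$ is convex and equals $\mu^{\mathsf T}Q\mu$, where

$$
Q_{ab}=\frac{\operatorname{cost}(\gamma_a)+\operatorname{cost}(\gamma_b)}2+\kappa_2\int_0^1e^{-|\gamma_a-\gamma_b|^2}dt+\Lambda\sum_{i=0}^1\frac{\mathbf 1[z_i(a)=z_i(b)]}{\lambda(z_i(a))}.
$$

These entries lie in $[0,2^{N^{O(1)}}]$. Riemann sums compute them to polynomially many bits in polynomial space. Let $\varphi^*=\min\varphi$.

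**Lemma 11.** *If $\varphi(\mu)\le\varphi^*+\varepsilon/4$, then $\mu$ has boundary error at most $\varepsilon$, and*

$$\mathcal A^*-\varepsilon/4\le\mathcal A(\mu)\le\varphi(\mu)-2\Lambda\le\mathcal A^*+\varepsilon/2.$$

*Proof.* **Discretization.** Take an admissible $X$ with action at most $\mathcal A^*+\varepsilon/8$. By disintegration we may write $X_i=G_i(Z_i)$ with $Z_i\sim\lambda$, for $i=0,1$. Consider the event that both $Z_i$ lie in $[-H,H]^d$ and $\|\dot X\|_{L^2}\le H$. It has probability $1-\theta$, where $\theta\le CN^3/H^2$.

On this event, round the points $X_{j/J}$ to the grid and record the cubes containing $Z_0$ and $Z_1$. This produces an atom. Interpolation moves the path by at most $H/\sqrt J$ and does not increase its kinetic energy. Rounding changes positions by at most $\sqrt d\,h$ and velocities by at most $2J\sqrt d\,h$. So Lemma 10(i) applies.

Conditioning on the event multiplies the action of the restricted measure by at most $(1-\theta)^{-2}$, and it gives $1+\chi_i\le(1-\theta)^{-1}$. By our choice of parameters,

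$$\varphi^*-2\Lambda\le\mathcal A^*+\varepsilon/4.$$

This proves the last inequality of the lemma. The middle one holds because $\chi_i\ge0$.

**Restoring the boundary laws.** For $\mu$ as in the statement we now have $\chi_i\le CN^3/\Lambda$. Cauchy–Schwarz gives $\sum_z|\mu_i(z)-\lambda(z)|\le\sqrt{\chi_i}$. Multiply the weight of each atom in the support of $\mu$ by

$$\min\{1,\ \lambda(z_0)/\mu_0(z_0),\ \lambda(z_1)/\mu_1(z_1)\}.$$

This removes mass $\vartheta\le\sqrt{\chi_0}+\sqrt{\chi_1}$ and leaves both cube marginals dominated by $\lambda$.

For each remaining atom, draw $Z_i$ from $\lambda$ conditioned on $z_i$. Add an affine function to the path so that its endpoints become $G_i(Z_i)$. Each endpoint moves by at most $\delta/4$, so Lemma 10(i) applies again. The new endpoint laws are dominated by $\rho_0$ and $\rho_1$. Join the missing parts by Lemma 10(ii). Subadditivity gives

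$$\sqrt{\mathcal A^*}\le\big((1+C\sqrt\delta)\mathcal A(\mu)+CN\delta\big)^{1/2}+\big(CN^3\sqrt\vartheta\big)^{1/2}.$$

Since $\mathcal A(\mu)\le CN^3$, this yields $\mathcal A^*\le\mathcal A(\mu)+\varepsilon/4$.

**Boundary error.** By Cauchy–Schwarz, the endpoint laws of $\mu$ have fourth moments at most

$$(1+\chi_i)^{1/2}\Big(\int(|G_i|+\delta)^8d\lambda\Big)^{1/2}\le CN^6.$$

Couple the retained mass as above and the remaining mass arbitrarily. The squared boundary error is then at most $\delta^2+CN^3\sqrt\vartheta\le\varepsilon^2$. ∎

### C.3 Solving the program

The entries of $Q$ can be exponentially large, so the number of iterations must depend only logarithmically on them. We adapt multiplicative updates and gradient truncation from positive linear programming [1, 10].

**Lemma 12.** *Let $Q$ be a symmetric $M\times M$ matrix with nonnegative entries. Suppose that $\varphi(\mu)=\mu^{\mathsf T}Q\mu$ is convex on the simplex, with $1\le\varphi\le\Phi$ there. Let $0<\zeta<1$ and $\beta=\zeta/24$. Starting from the uniform vector, iterate coordinatewise*

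$$g=\frac{Q\mu}{\varphi(\mu)},\qquad l=\min(g,2),\qquad u=l-\langle\mu,l\rangle,\qquad\mu^+=\mu(1-\beta u).$$

*Within $O(\zeta^{-2}\log(2M\Phi))$ steps, some iterate satisfies $(1-\zeta)\varphi(\mu)\le\varphi^*$.*

*Proof.* We have $|u|\le2$ and $\langle\mu,u\rangle=0$, so the iterates stay in the simplex. Since $\langle\mu,g\rangle=1$, the number $b=\langle\mu,(g-2)_+\rangle$ equals $1-\langle\mu,l\rangle$. Hence

$$\langle\mu,gu\rangle=\langle\mu,u^2\rangle+b\,(2-\langle\mu,l\rangle)\ge b.$$

Expanding the quadratic form and using the nonnegativity of $Q$ gives

$$\log\varphi(\mu^+)-\log\varphi(\mu)\le-2\beta b+4\beta^2.$$

Let $\mu^*$ be a minimizer. Since $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$,

$$\mathrm{KL}(\mu^*|\mu^+)-\mathrm{KL}(\mu^*|\mu)\le\beta\big(\langle\mu^*,g\rangle-1+b\big)+4\beta^2.$$

Convexity gives $\varphi^*\ge\varphi(\mu)\big(2\langle\mu^*,g\rangle-1\big)$. So $\langle\mu^*,g\rangle-1\le-\zeta/2$ whenever $(1-\zeta)\varphi(\mu)>\varphi^*$.

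In that case the nonnegative quantity $\mathrm{KL}(\mu^*|\mu)+\frac12\log\varphi(\mu)$ decreases by at least $\beta\zeta/2-6\beta^2=\zeta^2/96$. Initially it is at most $\log M+\frac12\log\Phi$. ∎

*Proof of Theorem 2.* The quantities $\log M$, $\log\Phi$ and $\varphi^*$ are all $N^{O(1)}$. Taking $\zeta=N^{-O(1)}$, the best of polynomially many iterates satisfies $\varphi(\mu)\le\varphi^*+\varepsilon/8$.

We never store an iterate. To compute one of its coordinates, we loop over the atoms and recursively recompute the required coordinates of the previous iterate. Since $\varphi\ge1$, one step amplifies small rounding errors by at most $2^{N^{O(1)}}$. Polynomially many bits therefore suffice for the whole computation. The recursion has polynomial depth and uses polynomial space at each level.

Output $\varphi(\mu)-2\Lambda$ and apply Lemma 11. ∎

## D The size of parametrizations

*Proof of Theorem 3(a).* The argument is of Karp–Lipton type [9]: the prover supplies the small circuit. We use two published facts.

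- Given a sampling circuit and an integer $h$, the promise problem whose positive instances have Shannon entropy at least $h+1$, and whose negative instances have entropy at most $h-1$, lies in AM [7, 8].
- A public-coin protocol with a constant number of rounds can be converted into an AM protocol [6].

Given $\Psi$, form the instance of Section B.2. Entropies $H(\cdot)$ below are measured in bits.

**A sampler for true formulas.** Suppose $\Psi$ is true, and let $X$ be the assumed parametrized path. Its action is at most $d^{c+8}$, so $\mathcal A_0(X)\le D$ by (4).

Take the circuit of Definition 2 with $J=32E$. Extend it to find the first $j$ for which the $s$-coordinate of $x_j$ is at least $2k-\frac12$, and to output the signs $w$ of the other coordinates of $x_j$. If there is no such $j$, it outputs a fixed word.

Let $G'$ be the event $G$ of (5) intersected with the event that the simulation is accurate. Then $\mathbb P(G')\ge1-2/d$. On $G'$ the index $j$ exists and is positive, and the path moves by at most $\sqrt{2E/J}=\frac14$ on each grid interval. Hence $s_{j/J}\ge2k-1$ and $s\le2k$ on $[0,j/J]$. Since $1/J<1/(2d)$, Lemma 8 shows that $w$ is a route of $X$. In particular, $\mathbb P(w\in T)\ge3/4$.

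By Lemma 9, the collision probability of $w^i$ given $G'$ is at most $4\Gamma2^{-n}$. Therefore

$$H(w^i)\ge\mathbb P(G')\,H(w^i\mid G')\ge(1-2/d)\big(n-\log_2(4\Gamma)\big)\ge n-O(\log k).$$

**No such sampler for false formulas.** Let $\Psi$ be false, and let $w$ be any random word with $\mathbb P(w\in T)\ge\frac12$. By (N), some $i$ has $\mathbb P(w^i\in B)\ge1/(2k)$. Since $|B|\le2^{n-k^2}$,

$$H(w^i)\le1+n-k^2\,\mathbb P(w^i\in B)\le n+1-k/2.$$

**The protocol.** Merlin sends a polynomial-size circuit that samples $w$. Arthur tests by sampling that $\mathbb P(w\in T)\ge\frac34$ rather than less than $\frac12$. They then run the entropy protocol with threshold $n-k/4$ for all $k$ blocks in parallel, with reduced error.

The two preceding paragraphs give completeness and soundness. So the language of true quantified formulas is in AM, and PSPACE = AM. ∎

*Proof of Theorem 3(b).* Round the vector $\mu$ from the proof of Theorem 2 to a dyadic probability vector with polynomially many bits, keeping $\varphi(\mu)\le\varphi^*+\varepsilon/4$. Its cumulative sums are computable in polynomial space. So is the inverse transform that maps an instance and a uniform bit string to an atom with law $\mu$.

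If PSPACE ⊆ P/poly, this map has polynomial-size circuits. The interpolated path then satisfies Definition 2, and Lemma 11 gives both error bounds. ∎

## E Hardness of the coupling cost

In this appendix $\kappa_1=1$, $\kappa_2=\sigma=0$, and $C$ denotes absolute constants.

### E.1 Closed walks

Apply Proposition 5. A *state* is a tuple $u=(b,p_1,\dots,p_k)$, with $b\in\{\pm1\}^n$ and *pads* $p_j\in\{\pm1\}^{kn}$. It has length $\nu=n+k^2n$.

For $1\le i\le k$, an *$i$-transition with label $w\in T$* starts from a state with $b=w^i$. It replaces $b$ by $w^{i+1}$ and multiplies both $p_{i-1}$ and $p_i$ coordinatewise by $w$. Indices of blocks and pads are taken modulo $k$. The two states determine the label, so transitions are recognizable in polynomial time.

A *closed walk* is a sequence $u_1,\dots,u_{k+1}=u_1$ in which each pair $(u_i,u_{i+1})$ is an $i$-transition. Every pad returns to its initial value, so consecutive labels are equal. All labels of a closed walk therefore coincide. This has two consequences.

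- If $\Psi$ is true, start from any state and use the unique word of the matching with $w^1=b$. This gives $2^\nu$ closed walks, and their states are pairwise distinct at every step.
- If $\Psi$ is false, call a state *bad* when $b\in B$. Bad states have density at most $e^{-k^2}$, and every closed walk visits one.

### E.2 The instance

Set

$$d=2\nu+1,\quad\tau=\frac1{kd},\quad a=\frac\tau d,\quad r=\frac a4,\quad r'=r\Big(1+\frac2d\Big),\quad\ell=\frac{2k}\tau.$$

Write points as $(\ell s,y,z)$, with *registers* $y,z\in\mathbb R^\nu$. For $1\le i\le k$, *station $i$* is now the $s$-interval $[(i-1)/k,(i-\frac12)/k]$. *Zone $i$* is the interval of length $5\tau$ centered at $m_i=(i-\frac14)/k$.

The registers have scales $\alpha(s)$ and $\alpha'(s)$, equal to $a$ and $0$ before the first zone. In each zone, the vanishing scale rises linearly to $a$ over the first length $\tau$, and the other scale falls linearly to $0$ over the last length $\tau$. Outside the zones the scales are constant, and the register of scale $a$ is called *active*. Since $k$ is even, $y$ is active after the last zone.

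Let $\operatorname{ramp}=\operatorname{ramp}_{r(1+1/d),\,r'}$, and define

$$g=\max_j\max\big\{\big||y_j|-\alpha(s)\big|,\ \big||z_j|-\alpha'(s)\big|\big\}.$$

Let $U_i(y,z)$ be the minimum of $\operatorname{ramp}(\|(y,z)-a(u,u')\|_\infty)$ over all $i$-transitions $(u,u')$, with the two registers exchanged when $i$ is even. Put

$$U=\max\Big\{\operatorname{ramp}(g),\ \max_i\min\big\{U_i,\ (1-|s-m_i|/\tau)_+\big\}\Big\},\qquad V=LU+d\,\omega(s).$$

Here $\omega$ is piecewise linear with values in $[0,1]$. It equals $1$ on the zones and vanishes at distance at least $\tau$ from them. The constant $L$ is a sufficiently large fixed power of $d$. By Lemma 6, $V$ has the form required in Theorem 4.

Let $\rho_0$ be uniform on the set

$$s\in[-1,0],\qquad\big||y_j|-a\big|\le r,\qquad|z_j|\le r\qquad(1\le j\le\nu).$$

Its entropy is $h_0=-\log\big(\ell\,2^\nu(2r)^{2\nu}\big)$. Let $\pi$ be induced by the translation $s\mapsto s+2$.

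### E.3 Proof of Theorem 4

**True formulas.** Each of the $2^\nu$ closed walks defines a center line in the registers. At station $i$ the active register equals $au_i$ and the other equals zero. In zone $i$ the two registers are $u_i$ and $u_{i+1}$, multiplied by their scales.

At each $s$ some register has scale $a$, so distinct center lines are at least $2a$ apart in the maximum norm. Smooth the center lines, changing them by at most $r/d$ and only for $s\in(0,1)$.

Let each particle move with $\dot s=2$ while keeping its offset from its center line. The tubes of radius $r$ around the center lines are separated. Cutoff functions therefore extend this motion to the flow of a smooth vector field with bounded derivatives, which is a flow of diffeomorphisms.

This flow induces $\pi$. It preserves volume inside the tubes, so $\mathcal E(\rho_t)=h_0$. Along the particle paths $U=0$, and the term $d\,\omega$ contributes at most $7dk\tau/2<4$. Each register coordinate has speed at most $2a/\tau=2/d$. Hence

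$$c(\pi)\le2\ell^2+h_0+5. \tag{6}$$

**False formulas.** Let $X$ be any random path of finite expected kinetic energy that induces $\pi$. Since $s_1-s_0=2$, the kinetic energy of a sample path equals $2\ell^2+K$, where

$$K=\frac12\int_0^1\big(\ell^2(\dot s-2)^2+|\dot y|^2+|\dot z|^2\big)dt.$$

Let $\mathcal B$ be the set of points at a station where $g<r'$ and the signs of the active register form a bad state. Define

$$\psi=\tfrac12V+\tfrac18\big(s^2+|y|^2+|z|^2\big)-k^2\mathbf 1_{\mathcal B}.$$

We claim that $\int e^{-\psi}\le Ce^{-h_0}$. There are four contributions.

- Outside the zones, the cross-section of $\{g<r'\}$ has volume $2^\nu(2r')^{2\nu}\le e^2\,2^\nu(2r)^{2\nu}$.
- Inside the zones it is at most $2^\nu$ times larger, but there $e^{-V/2}\le2^{-\nu}$.
- On $\mathcal B$, the factor $e^{k^2}$ is offset by the density of bad states.
- The set $\{g\ge r'\}$ contributes at most $\ell(8\pi)^{d/2}e^{-L/2}\le e^{-h_0}$.

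Integrating the first three against $e^{-s^2/8}\,\ell\,ds$ proves the claim.

Gibbs' inequality now gives $\mathcal E(\rho_t)\ge h_0-C-\mathbb E\psi(X_t)$. Also $s_t^2+|y_t|^2+|z_t|^2\le C+4K$. Writing $t_{\mathcal B}$ for the time spent in $\mathcal B$, we obtain

$$\mathcal A(X)\ge2\ell^2+h_0-C+\mathbb E\Big[\frac12\Big(K+\int_0^1V\,dt\Big)+k^2t_{\mathcal B}\Big]. \tag{7}$$

We show that the bracket is at least $k/8$ for almost every sample path. This is clear if $K+\int V>k$, so assume the contrary. Lemma 7, with $E=2\ell^2+k$, gives $U<1$ along the path. Moreover,

$$|s_{t'}-s_t-2(t'-t)|\le\sqrt{2k}/\ell\le\tau\qquad\text{for }t<t'. \tag{8}$$

Let $t_i$ be the first time that $s=m_i$, and put $t_0=0$ and $t_{k+1}=1$. By (8), the path never returns below $m_i-\tau$ after time $t_i$. Hence the register active at station $i$ has scale $a$ throughout $[t_{i-1},t_i]$. For $i=k+1$ the same holds for the register $y$.

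Since $g<r'\le a/2$, the signs of this register are constant on $[t_{i-1},t_i]$. Call them $u_i$. At time $t_i$ we have $U_i<1$, so $(u_i,u_{i+1})$ is an $i$-transition. The coupling forces $u_{k+1}=u_1$.

The states thus form a closed walk, and some $u_i$ with $i\le k$ is bad. The path crosses station $i$ during $[t_{i-1},t_i]$. By (8) this takes time at least $\frac12\big(\frac1{2k}-\tau\big)\ge\frac1{8k}$. So $k^2t_{\mathcal B}\ge k/8$, as required.

It follows from (7) that

$$c(\pi)\ge2\ell^2+h_0+k/8-C. \tag{9}$$

The number $2\ell^2+h_0$ can be approximated to any fixed accuracy in polynomial time. For large $k$, an estimate of $c(\pi)$ within error one therefore distinguishes (6) from (9) and decides $\Psi$. The bound (6) is achieved by a flow of diffeomorphisms and (9) holds for all random paths, so the conclusion holds under both definitions of $c(\pi)$. ∎
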